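# A POINTWISE MULTIPLIER ALGORITHM FOR SPLITTING TWO ACCRETIVE OPERATORS IN $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ and $Q$ be $m$-accretive operators on a real $L^p$ space over a probability space, $2<p<\infty$, with $P$ strongly accretive. Both may be nonlinear and set-valued.We approximate the zero $x^*$ of $P+Q$ using the resolvents of $P$ and $Q$ separately. Suppose that bounds are known for $\|x^*\|_p$ and for the $L^r$ norm, $p\le r\le\infty$, of a multiplier $u^*\in Px^*\cap(-Qx^*)$. Then our algorithm has error $O(n^{-\gamma})$ after $n$ resolvent evaluations, where
$$\gamma=1-\frac1p-\frac{p-2}{2r}.$$
This exponent exceeds $1/2$ whenever $r>p$.

The proof needs accretivity only relative to the solution. In that larger class of operators, the order $n^{-\gamma}$ is optimal among all deterministic algorithms on $L^p[0,1]$. For $p\ge5$ and bounded multipliers, the algorithm has a better worst-case exponent than every method that stays in the linear span of its resolvent values, even for affine $m$-accretive operators. Whether $\gamma$ is optimal for $m$-accretive operators alone is left open.

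**Key Words and Phrases:** Accretive operator, splitting method, resolvent, variational inclusion, rate of convergence, oracle complexity.

**2020 Mathematics Subject Classification:** 47H06, 47J25, 46E30, 65J15, 65Y20.

## 1. Introduction and preliminaries

Throughout, $(\Omega,\mu)$ is a probability space, $2<p<\infty$, and $E$ is the real space $L^p(\Omega,\mu)$. Its norm is $\|\cdot\|$, and $\|\cdot\|_r$ is the norm of $L^r$. Put
$$\Phi(t)=|t|^p/p,\qquad \varphi(t)=\Phi'(t)=|t|^{p-2}t .$$
The generalized duality mapping of $E$ is $\mathfrak j_p(x)=\varphi\circ x$, so that $\langle v,\mathfrak j_p(x)\rangle=\int v\varphi(x)\,d\mu$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $p$ and may change from line to line.

An operator $A:E\to2^E$ is *accretive* if $\langle v-v',\mathfrak j_p(y-y')\rangle\ge0$ for all $v\in Ay$ and $v'\in Ay'$. It is *$m$-accretive* if, in addition, $Ran(Id+\lambda A)=E$ for all $\lambda>0$. Its resolvent $Res^A_\lambda=(Id+\lambda A)^{-1}$ is then nonexpansive; see [2]. We consider the inclusion
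$$0\in Px+Qx,\tag{1.1}$$
where $P$ is strongly accretive, with constant normalized to one. This includes computing the resolvent of a sum. A *solution pair* is a pair $(x^*,u^*)$ with $u^*\in Px^*$ and $-u^*\in Qx^*$, and $u^*$ is called a *multiplier*.

Let $p\le r\le\infty$ and $S>0$. We write $(P,Q)\in\mathcal A(r,S)$ if $P-Id$ and $Q$ are $m$-accretive and there is a solution pair with
$$\|x^*\|\le S,\qquad \|u^*\|_r\le S.\tag{1.2}$$
We write $(P,Q)\in\mathcal Q(r,S)$, and call the pair *quasi-accretive*, if $Id+\lambda P$ and $Id+\lambda Q$ are surjective for all $\lambda>0$ and some solution pair satisfies (1.2) and
$$\langle v-u^*,\mathfrak j_p(y-x^*)\rangle\ge\|y-x^*\|^p,\qquad\langle w+u^*,\mathfrak j_p(z-x^*)\rangle\ge0\tag{1.3}$$
for all $v\in Py$ and $w\in Qz$. Clearly $\mathcal A(r,S)\subset\mathcal Q(r,S)$, and (1.3) makes $x^*$ the only solution of (1.1). For a quasi-accretive pair, $Res_\lambda$ denotes an arbitrary fixed selection of the resolvent.

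An *evaluation* consists in choosing $P$ or $Q$, a step $\lambda>0$ and a point $s\in E$, and receiving the value of that resolvent at $s$. A *deterministic algorithm* chooses each evaluation, and its output, as an arbitrary function of the earlier answers. It is a *span method* if each point $s$ and the output lie in the linear span of the earlier answers. The Douglas–Rachford and Peaceman–Rachford methods started at $0$ are span methods. So are their relaxed, inertial and Halpern variants anchored at $0$, with any steps.

In Hilbert spaces, the Douglas–Rachford method applies to any two maximally monotone operators [11], and Ryu [16] characterized it among resolvent splittings. Under strong monotonicity, accelerated variants have error $O(1/n)$ [5, 6]. In Banach spaces, López, Martín-Márquez, Wang and Xu [13] studied forward-backward splitting when one operator is inverse strongly accretive. Latif, Al-Mazrooei and Qin [10] proved strong convergence of a viscosity scheme under that hypothesis. They noted that few splitting results are available in Banach spaces, and named $L^p$ as a case of their framework. Davydov, Jafarpour, Proskurnikov and Bullo [7] treated Lipschitz operators in weighted $\ell_1$ and $\ell_\infty$ norms.

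For two set-valued operators on $L^p$, the standard tool is $2$-uniform smoothness. An average of the two resolvents with step $\lambda$ gains a factor $1-c\lambda$ in the squared error and loses $O(\lambda^2)$, which leads to the order $n^{-1/2}$. Hilbert space methods do better because they learn the multiplier. In $L^p$, an error in the multiplier enters the estimates with the weight $|x-x^*|^{p-2}$, which is unknown and changes with the iterate $x$.

Our starting point is that, at each $\omega\in\Omega$, this weight is a positive mixture of indicators of half-lines of values of $x(\omega)$. We therefore run at each $\omega$ a predictor of $u^*(\omega)$ that performs well on all half-lines at once. This gives the order $n^{-\gamma}$ on $\mathcal Q(r,S)$ (Theorem 2.1), where from now on
$$\gamma=\gamma(p,r)=1-\frac1p-\frac{p-2}{2r}\in\Big[\frac12,\,1-\frac1p\Big].$$
Theorem 2.2 shows that this order is optimal on $\mathcal Q(r,S)$. Theorem 2.3 bounds the speed of span methods on $\mathcal A(\infty,S)$. As $p\to\infty$, their best possible exponent is at most $1/2+o(1)$, whereas $\gamma(p,\infty)$ tends to the Hilbert exponent $1$.

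Several ideas are borrowed. Lemma 1.2 combines sleeping experts and time selection functions [8, 3] with the multiplicative update of [4]. Lemma 1.3 is in the spirit of pathwise Doob inequalities [1]. Theorem 2.2 uses a resisting oracle [14]. The angle in Theorem 2.3 is the one known from the $L^p$ theory of submarkovian semigroups [12]. A gain from leaving the linear span was found for a different problem, finite-sum minimization, in [9].

We prepare the proofs with four lemmas.

**Lemma 1.1.** *There are $\kappa,C>0$, depending only on $p$, with the following property. Let $\sigma>0$ and $N\ge1$, and let $a,d,e,\tilde e,\alpha,\beta$ be real numbers with $|d|\le2\sigma$ and $|\tilde e-e|\le\sigma N^{-1/2}$. Put $g=\alpha-\beta$. Then*
$$\begin{aligned}&(d-a-\alpha)\varphi(e+\alpha)-(d-a+\beta)\varphi(e+\beta)\\
&\quad\le2\Phi(e)-2\Phi\Big(e+\frac{\alpha+\beta}2\Big)+(p-1)|\tilde e|^{p-2}(dg-\kappa g^2)\\
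&\qquad+C\Big(\sigma^p+|a|^p+\Big(a^2+\frac{\sigma^2}N\Big)|e|^{p-2}\Big).\end{aligned}$$

*Proof.* Put $\Delta(t)=t^2(|e|+|t|)^{p-2}$. We have
$$\Phi(e)-\Phi(e+t)+t\varphi(e+t)=(p-1)t^2\int_0^1s|e+st|^{p-2}\,ds .$$
The integral is continuous, homogeneous of degree $p-2$, and positive for $(e,t)\ne(0,0)$. Hence there is $\delta=\delta(p)>0$ with
$$-t\varphi(e+t)\le\Phi(e)-\Phi(e+t)-4\delta\Delta(t).\tag{1.4}$$

Next, $|\varphi(e+t)-\varphi(e)|\le(p-1)|t|(|e|+|t|)^{p-2}$. Distinguishing the cases $|t|\ge(p-1)|a|/\delta$ and $|t|<(p-1)|a|/\delta$ gives
$$|a|\,|\varphi(e+t)-\varphi(e)|\le\delta\Delta(t)+C(a^2|e|^{p-2}+|a|^p).\tag{1.5}$$

We also claim that
$$|d|\,\big|\varphi(e+t)-\varphi(e)-(p-1)|\tilde e|^{p-2}t\big|\le\delta\Delta(t)+C\big(\sigma^p+\sigma^2|e|^{p-2}/N\big).\tag{1.6}$$
By homogeneity, there is $C_1$ such that
$$\big|\varphi(e+t)-\varphi(e)-(p-1)|e|^{p-2}t\big|\le C_1\Delta(t)/|e|\qquad(e\ne0).$$
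Let $L=\max\{2,4C_1/\delta\}$. If $|e|>L\sigma$, then $\big||\tilde e|^{p-2}-|e|^{p-2}\big|\le C|e|^{p-2}N^{-1/2}$. The left side of (1.6) is then at most
$$\tfrac\delta2\Delta(t)+C\sigma N^{-1/2}|e|^{p-2}|t|\le\delta\Delta(t)+C\sigma^2|e|^{p-2}/N .$$
If $|e|\le L\sigma$, it is at most $C\sigma|t|(\sigma+|t|)^{p-2}\le\delta|t|^p+C\sigma^p$. This proves (1.6).

Finally, $|\tilde e|\le|e|+\sigma$ and $\sigma^{p-2}t^2\le\sigma^p+|t|^p$. So there is $C_2$ with
$$|\tilde e|^{p-2}g^2\le C_2\big(\Delta(\alpha)+\Delta(\beta)+\sigma^p\big).\tag{1.7}$$

The left side of the asserted inequality equals
$$(d-a)\big[\varphi(e+\alpha)-\varphi(e+\beta)\big]-\alpha\varphi(e+\alpha)-\beta\varphi(e+\beta).$$
Apply (1.4)–(1.6) with $t=\alpha$ and $t=\beta$, and use the convexity of $\Phi$. This leaves the term $-2\delta(\Delta(\alpha)+\Delta(\beta))$. Estimating it by (1.7) gives the assertion with $\kappa=2\delta/((p-1)C_2)$. □

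We now define the predictor. Fix $\sigma>0$, take $\kappa$ from Lemma 1.1, and put $\eta=\kappa/(8\sigma^2)$. Consider the half-lines of integers $H=\{k\ge j\}$ and $H=\{k\le j\}$, $j\in\mathbb Z$. For $\iota=\pm1$, give $(H,\iota)$ the initial weight $W_0(H,\iota)=1/(1+j^2)$. At step $m=0,1,\dots$, the predictor receives an integer $k_m$ and returns
$$c_m=\sigma\,\frac{\sum_{H\ni k_m}\big(W_m(H,1)-W_m(H,-1)\big)}{\sum_{H\ni k_m}\big(W_m(H,1)+W_m(H,-1)\big)}.\tag{1.8}$$
It then receives a real number $g_m$ and sets
$$W_{m+1}(H,\iota)=W_m(H,\iota)\big(1+\eta(c_m-\iota\sigma)g_m\big)\quad\text{if }k_m\in H\text{ and }|g_m|\le2\sigma/\kappa .$$
All other weights stay unchanged.

**Lemma 1.2.** *We have $|c_m|\le\sigma$. Let $h>0$, $\xi\in\mathbb R$, $|a|\le\sigma$ and $\Psi(k)=|hk-\xi|^{p-2}$, and put $\bar k=\max_{m<N}|k_m|$. Then*
$$\sum_{m<N}\Psi(k_m)\big((c_m-a)g_m-\kappa g_m^2\big)\le\frac{16\sigma^2}\kappa\,\log\big(17(1+\bar k^2)\big)\max_{m<N}\Psi(k_m).$$

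*Proof.* By induction, the weights are positive, $|c_m|\le\sigma$, and each updating factor has the form $1+t$ with $|t|\le1/2$. By (1.8), the total weight does not change. It is therefore always less than $4(1+\pi)<17$.

Fix $H$ with endpoint $j$, and fix $\iota$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, summing over the steps at which $(H,\iota)$ is updated gives
$$\sum\big(\eta(c_m-\iota\sigma)g_m-4\eta^2\sigma^2g_m^2\big)\le\log\big(17(1+j^2)\big).$$
Here $4\eta\sigma^2\le\kappa$. If $|g_m|>2\sigma/\kappa$, then $(c_m-\iota\sigma)g_m-\kappa g_m^2<0$. Consequently,
$$\sum_{m<N,\ k_m\in H}\big((c_m-a)g_m-\kappa g_m^2\big)\le\frac{8\sigma^2}\kappa\log\big(17(1+j^2)\big)\tag{1.9}$$
for $a=\pm\sigma$. The left side is affine in $a$, so (1.9) holds for all $|a|\le\sigma$.

For $s>0$, the set $\{k:\Psi(k)>s\}$ is a disjoint union of two half-lines. Each of them either contains no $k_m$ with $m<N$, or contains the same such $k_m$ as a half-line with $|j|\le\bar k$. Apply (1.9) to both and integrate over $0<s<\max_{m<N}\Psi(k_m)$. □

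The next lemma will control the pointwise maximum of the iterates, which Lemma 1.2 requires.

**Lemma 1.3.** *Let $\Lambda\ge0$ and $\hat x\in\mathbb R$. Put $\Lambda^+=\max\{\Lambda,(\Lambda+|\hat x|)/2\}$, and let $x^+$ be the point of $[-\Lambda^+,\Lambda^+]$ nearest to $\hat x$. Then, for every $\xi\in\mathbb R$,*
$$\Phi(x^+-\xi)+\Phi(\Lambda^+-|\xi|)\le\Phi(\hat x-\xi)+\Phi(\Lambda-|\xi|).$$

*Proof.* Equality holds if $|\hat x|\le\Lambda$. Otherwise we may assume $\hat x>\Lambda$ by symmetry, so $x^+=\Lambda^+$ is the midpoint of $[\Lambda,\hat x]$. Since $\varphi$ is increasing,
$$\int_\Lambda^{\Lambda^+}\varphi(s-|\xi|)\,ds\le\int_{\Lambda^+}^{\hat x}\varphi(s-\xi)\,ds,$$
which is the assertion. □

The last lemma follows from two applications of Lyapunov's convexity theorem.

**Lemma 1.4.** [15, Theorem 5.5] *Let $\mathcal F$ be a finite set of integrable functions on an interval $I$, and let $\theta_1,\theta_2,\theta_3\ge0$ have sum one. There is a measurable partition $I=I^1\cup I^2\cup I^3$ with $\int_{I^l}F=\theta_l\int_IF$ for all $F\in\mathcal F$ and $l=1,2,3$.*

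## 2. Main results

The algorithm works in stages, with a constant $K=K(p)\ge1$ that is fixed in the proof below. A stage takes a center $X\in E$, a radius $D>0$ and a length $N$. Put
$$\sigma=DN^{-1/p},\qquad h=\sigma N^{-1/2},\qquad\lambda=K/N,\qquad x_0=\Lambda_0=0 .$$
At every $\omega\in\Omega$, start a new copy of the predictor. For $m=0,\dots,N-1$, compute
$$\begin{cases}k_m=\lfloor x_m/h\rfloor,\quad c_m\text{ by (1.8)},\\
y_m=Res^P_\lambda(X+x_m+c_m),\quad z_m=Res^Q_\lambda(X+x_m-c_m),\\
g_m=y_m-z_m,\quad\hat x_m=\tfrac12(y_m+z_m)-X,\\
\Lambda_{m+1}=\max\{\Lambda_m,\tfrac12(\Lambda_m+|\hat x_m|)\},\\
x_{m+1}=\max\{-\Lambda_{m+1},\min\{\hat x_m,\Lambda_{m+1}\}\}.\end{cases}\tag{2.1}$$
The stage returns $N^{-1}\sum_{m<N}y_m$. Apart from the two resolvents, all operations are pointwise Borel operations. In particular, $c_m\in L^\infty$ and $x_m,\Lambda_m\in E$.

**Theorem 2.1.** *Let $2<p<\infty$, $p\le r\le\infty$ and $(P,Q)\in\mathcal Q(r,S)$. Put $X_0=0$. Let $X_{\ell+1}$ be the output of the stage (2.1) with center $X_\ell$, radius $2^{-\ell}S$ and length $N_\ell=\lceil(2^\ell K)^{1/\gamma}\rceil$. Then $\|X_\ell-x^*\|\le2^{-\ell}S$ for all $\ell$. The last of these points completed within $n$ evaluations satisfies*
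$$\|X_\ell-x^*\|\le CSn^{-\gamma},$$
*where $C$ depends only on $p$. In particular, this holds for all $(P,Q)\in\mathcal A(r,S)$.*

*Proof.* Consider a stage with $\|X-x^*\|\le D$ and $N^\gamma\ge KS/D$. We show that its output lies within $D/2$ of $x^*$.

Split $\lambda u^*=a_1+a_2$, where $a_1=\lambda u^*$ on $\{|\lambda u^*|\le\sigma\}$ and $a_1=0$ elsewhere. We have
$$\|\lambda u^*\|_r\le KS/N\le DN^{\gamma-1}=\sigma N^{-(p-2)/(2r)} .$$
If $r=\infty$, then $a_2=0$. Otherwise,
$$\|a_2\|^p\le\sigma^{p-r}\|\lambda u^*\|_r^r\le\sigma^pN^{1-p/2}=D^pN^{-p/2}.$$
In both cases,
$$|a_1|\le\sigma,\qquad\|a_2\|\le DN^{-1/2}.\tag{2.2}$$

Put $\xi=x^*-X$ and
$$e_m=x_m-\xi,\qquad\tilde e_m=hk_m-\xi,\qquad d_m=c_m-a_1,$$
$$\alpha_m=y_m-X-x_m,\qquad\beta_m=z_m-X-x_m .$$
Then $(c_m-\alpha_m)/\lambda\in Py_m$ and $(-c_m-\beta_m)/\lambda\in Qz_m$. Also $y_m-x^*=e_m+\alpha_m$ and $z_m-x^*=e_m+\beta_m$. Adding the two inequalities in (1.3) gives
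$$\lambda\|y_m-x^*\|^p\le\int\Big[(d_m-a_2-\alpha_m)\varphi(e_m+\alpha_m)-(d_m-a_2+\beta_m)\varphi(e_m+\beta_m)\Big]d\mu .$$

Let $V_m=\Phi(x_m-\xi)+\Phi(\Lambda_m-|\xi|)$. By Lemma 1.3,
$$\Phi(e_m)-\Phi(\hat x_m-\xi)\le V_m-V_{m+1}.$$
Since $|d_m|\le2\sigma$ and $|\tilde e_m-e_m|\le h$, Lemma 1.1 bounds the integrand by
$$\begin{aligned}&2V_m-2V_{m+1}+(p-1)|\tilde e_m|^{p-2}(d_mg_m-\kappa g_m^2)\\&\qquad+C\Big(\sigma^p+|a_2|^p+\Big(a_2^2+\frac{\sigma^2}N\Big)|e_m|^{p-2}\Big).\end{aligned}\tag{2.3}$$

Put $M=\Lambda_N+|\xi|+\sigma\in E$. For $m<N$ we have $|e_m|\le M$, $|\tilde e_m|\le M$ and $|k_m|\le M/h\le NM/D$. Apply Lemma 1.2 at each $\omega$, with $a=a_1(\omega)$. Since $\sigma^2(1+\log N)\le CD^2$, we obtain
$$\begin{aligned}\sum_{m<N}|\tilde e_m|^{p-2}(d_mg_m-\kappa g_m^2)&\le C\sigma^2M^{p-2}\Big(1+\log N+\frac MD\Big)\\&\le C\big(D^2M^{p-2}+DM^{p-1}\big).\end{aligned}$$

Now sum (2.3) over $m$ and integrate. We use $V_0=2\Phi(\xi)$, $\|\xi\|\le D$, $N\sigma^p=D^p$, (2.2) and Hölder's inequality. The result is
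$$\lambda\sum_{m<N}\|y_m-x^*\|^p+\frac2p\big\|\Lambda_N-|\xi|\big\|^p\le C\big(D^p+D^2\|M\|^{p-2}+D\|M\|^{p-1}\big).$$
Since $\|M\|\le\|\Lambda_N-|\xi|\|+3D$, Young's inequality absorbs the terms containing $M$ into the left side, up to a multiple of $D^p$. Hence
$$\lambda\sum_{m<N}\|y_m-x^*\|^p\le C_0D^p,$$
where $C_0\ge1$ depends only on $p$, and not on $K$. Choose $K=2^pC_0$. By convexity, the output lies within $(C_0/K)^{1/p}D=D/2$ of $x^*$.

The first assertion follows by induction. Since $1<1/\gamma\le2$, computing $X_\ell$ takes
$$2\sum_{j<\ell}N_j\le4K^22^{\ell/\gamma}$$
evaluations. If $X_{\ell+1}$ is not completed within $n$ evaluations, then $n<4K^22^{(\ell+1)/\gamma}$. Thus $2^{-\ell}\le8K^2n^{-\gamma}$. □

**Remark 2.1.** The probability measure serves only to normalize the multiplier. On an arbitrary measure space, suppose that $|u^*|\le S\rho$ for a known function $\rho>0$ with $\|\rho\|=1$. The isometry $x\mapsto x/\rho$ onto $L^p(\rho^p\,d\mu)$ reduces the problem to the case $r=\infty$.

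The next theorem shows that the exponent is sharp under the hypotheses of Theorem 2.1. For $r=p$, it shows that no deterministic algorithm improves on $n^{-1/2}$ in the quasi-accretive class without further information on the multiplier.

**Theorem 2.2.** *Let $E=L^p[0,1]$, $2<p<\infty$, $p\le r\le\infty$ and $S>0$. For every deterministic algorithm making at most $n\ge1$ evaluations, there is a pair in $\mathcal Q(r,S)$, with selections of its resolvents, on which the output $x$ satisfies*
$$\|x-x^*\|\ge cSn^{-\gamma}.$$

*Proof.* We may assume that $n$ exceeds a constant depending on $p$, since allowing more evaluations only helps the algorithm.

Put $\epsilon=n^{1-p/2}$. Let the random pair $(X,Y)$ equal $(0,0)$ with probability $1-\epsilon$, and equal each of $(\pm\sqrt n,1)$ with probability $\epsilon/2$. Define the odd functions
$$F(\eta)=\mathbb E\,\varphi(\eta-X),\qquad G(\eta)=\mathbb E\,[Y\varphi(\eta-X)].$$
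As $n\to\infty$, we have $G(\eta)\to(p-1)\eta$ and $F(\eta)\to\varphi(\eta)+(p-1)\eta$. The limits of $G/F$ at $\eta=1$ and $\eta=2$ are
$$\frac{p-1}{p}\qquad\text{and}\qquad\frac{p-1}{2^{p-2}+p-1}.$$
They differ because $p\ne2$. Hence there are $\delta,C_1>0$, depending only on $p$, such that for large $n$, all $\nu\in\mathbb R$ and either sign,
$$\max_{\eta\in\{\pm1,\pm2\}}\big(\nu F(\eta)\mp G(\eta)\big)=\max_{\eta\in\{1,2\}}F(\eta)\Big|\nu\mp\frac{G(\eta)}{F(\eta)}\Big|\ge\delta,\tag{2.4}$$
and such that $\eta F(\eta)\le C_1$ and $\mathbb E|\eta-X|^p\le C_1n$ for $\eta\in\{\pm1,\pm2\}$. For a number $t>0$ to be chosen, put
$$L=2C_1^{1/p},\qquad B=\frac{C_1+3(2L)^p}\delta,\qquad\varrho=tn^{-1/p},\qquad U=Bn\varrho .$$

Partition $[0,1]$ into intervals $I_0$ and $I_1$ of length $1/3$ and intervals $J_1,\dots,J_n$ of length $1/(3n)$. Off $I_1$ we will have $u^*=0$ and $|x^*|\le Lt$.

A repeated query receives its earlier answer. Otherwise, let the $m$th query have step $\lambda$ and point $s$. Upper signs below refer to a query to $P$, and lower signs to a query to $Q$. We define the answer $y$ in three parts, and put $v=(s-y)/\lambda$.

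(a) On $J_m$, fix $x^*=-Lt\operatorname{sgn}s$, where $\operatorname{sgn}0=1$, and set $y=x^*/2$. Then $v\varphi(y-x^*)\ge(Lt/2)^p/\lambda$ there.

(b) Off $I_1\cup J_m$, let $y$ be the point of $[-Lt,Lt]$ nearest to $s$. Then $v\varphi(y-x^*)\ge0$ there, for any value of $x^*$ in $[-Lt,Lt]$.

(c) On $I_1$, set $y=\varrho\eta$, where $\eta(\omega)$ is the smallest maximizer on the left of (2.4) for $\nu=s(\omega)/(\lambda U)$. Then, pointwise,
$$\begin{aligned}\mathbb E\big[(v\mp UY)\varphi(y-\varrho X)\big]&=U\varrho^{p-1}\big(\nu F(\eta)\mp G(\eta)\big)-\frac{\varrho^p\eta F(\eta)}\lambda\\&\ge\delta Bt^p-\frac{C_1t^p}{n\lambda},\end{aligned}$$
and $\mathbb E|y-\varrho X|^p\le C_1t^p$.

When the algorithm has stopped, we define $(x^*,u^*)$ on $I_1$ by Lemma 1.4. Partition $I_1$ into three sets, on which $(x^*,u^*)$ takes the three values of $(\varrho X,UY)$. Choose them so that their relative measures are the corresponding probabilities, and so that for each query the integrals over $I_1$ of $(v\mp u^*)\varphi(y-x^*)$ and $|y-x^*|^p$ equal the integrals of the expectations in (c). Only finitely many integrable functions are involved. Put $x^*=0$ on the unused intervals $J_m$. On $I_0$, let $x^*$ be either of the constants $\pm Lt$.

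For both choices on $I_0$, each query satisfies
$$\begin{aligned}&\langle v\mp u^*,\mathfrak j_p(y-x^*)\rangle-\|y-x^*\|^p\\&\quad\ge\Big(\frac{\delta B-C_1}3-(2L)^p\Big)t^p+\frac{(L/2)^p-C_1}{3n\lambda}\,t^p=0 .\end{aligned}$$

Let the graphs of $P$ and $Q$ consist of all pairs satisfying the respective inequality in (1.3). They contain $(x^*,u^*)$ and $(x^*,-u^*)$, respectively, and all the answers given. They also contain the graphs of $y\mapsto u^*+y-x^*$ and $z\mapsto-u^*$, respectively, so the range conditions hold. Moreover,
$$\|x^*\|^p\le(L^p+1)t^p,\qquad\|u^*\|_r\le U\epsilon^{1/r}=Btn^\gamma .$$
Thus both pairs belong to $\mathcal Q(r,S)$ if $t=cSn^{-\gamma}$ with $c$ small. The algorithm has the same output on both, while their solutions are at distance $2Lt\,3^{-1/p}$. □

We next compare Theorem 2.1 with span methods. Here the hard operators are $m$-accretive.

**Theorem 2.3.** *Let $E=L^p[0,1]$, $2<p<\infty$ and $0<\theta<\arcsin(1-2/p)$. For all $n\ge1$ and $S>0$, there is a pair in $\mathcal A(\infty,S)$ with affine graphs on which every span method making at most $n$ evaluations has error at least $cSn^{-(1-\theta/\pi)}$. Here $c>0$ depends only on $p$ and $\theta$.*

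*Proof.* Constants in this proof may also depend on $\theta$. Put $p'=p/(p-1)$, $\chi=1-2/p$ and
$$\Gamma(\tau,\vartheta)=\frac{\cosh(\chi\tau-i\vartheta)}{\cosh\tau}.$$

*Step 1: the values of $\Gamma$.* We claim that every sufficiently small $s=\rho e^{i\psi}\neq0$ with $|\psi|\le\theta$ equals $1-\Gamma(\tau,\vartheta)$ for some $\tau\in[0,1]$ and $|\vartheta|<\pi/2$.

If $\psi=0$, take $\tau=0$. Otherwise, observe that for fixed $\tau>0$ the values of $\Gamma$ trace an ellipse. This ellipse passes through $1-s$ exactly when
$$\Big(\frac{(1-\rho\cos\psi)\cosh\tau}{\cosh\chi\tau}\Big)^2+\Big(\frac{\rho\sin\psi\cosh\tau}{\sinh\chi\tau}\Big)^2=1 .$$
The left side tends to $\infty$ as $\tau\downarrow0$. At $\tau^2=b\rho$, where $b=\sin\theta/(\chi\sqrt{1-\chi^2})$, it equals
$$1+\rho\Big(-2\cos\psi+(1-\chi^2)b+\frac{\sin^2\psi}{\chi^2b}\Big)+O(\rho^2).$$
The bracket is at most $-2\cos\theta+2\sin\theta\,\sqrt{1-\chi^2}/\chi$, which is negative because $\sin\theta<\chi$. The claim follows.

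Taking the smallest root $\tau$ makes $(\tau,\vartheta)$ a Borel function of $s$. Since $\Gamma$ is smooth and even, with $\Gamma(0,0)=1$,
$$|s|\le C(\tau^2+\vartheta^2).\tag{2.5}$$

*Step 2: a polynomial estimate.* Put $\beta=1-2\theta/\pi$. For $|\zeta|\ge1$, let
$$\Xi(\zeta)=\epsilon_0(1-\zeta)(1-1/\zeta)^\beta,\qquad t=-\Xi(1+1/n),\qquad s(\zeta)=t+\Xi(\zeta).$$
Then $t\ge c\,\epsilon_0n^{-1-\beta}$. On the unit circle $\mathbb T$ we have $|\arg s(\zeta)|\le\theta$ and $t\le|s(\zeta)|\le5\epsilon_0$. Fix $\epsilon_0>0$ so small that Step 1 applies to these values.

Let $\varpi$ be the harmonic measure of $\{|\zeta|>1\}\cup\{\infty\}$ at the point $1+1/n$. If $q$ is a polynomial of degree at most $n+1$ with $q(1)=1$, then $\zeta^{-n-1}q(1-s(\zeta))$ is bounded and holomorphic in this domain and continuous up to $\mathbb T$. Its value at $1+1/n$ is at least $1/4$. Therefore
$$\int_{\mathbb T}|q(1-s(\zeta))|\,d\varpi(\zeta)\ge\frac14.\tag{2.6}$$

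*Step 3: the operators.* Let $\Omega=\mathbb T\times\mathbb T\times\{1,2\}$, with coordinates $(\zeta,\varsigma,l)$, carry the product of $\varpi$, Haar measure and the uniform measure. This probability space is isomorphic to $[0,1]$. Let $(\tau,\vartheta)$ be the parameters of $s(\zeta)$, and put
$$\xi_\tau=(e^{\tau/p},e^{-\tau/p}),\qquad f_\tau=\frac{(e^{\tau/p'},e^{-\tau/p'})}{2\cosh\tau}.$$
The map $z\mapsto f_\tau(z)\xi_\tau$ is a projection of norm one in $\ell^p_2$.

Let $\Pi_1$ apply this projection in the variable $l$, and let $\Pi'$ do the same with $-\tau$ in place of $\tau$. Define an isometry $T$ by
$$(Tx)(\zeta,\varsigma,1)=x(\zeta,e^{i\vartheta}\varsigma,1),\qquad(Tx)(\zeta,\varsigma,2)=x(\zeta,e^{-i\vartheta}\varsigma,2),$$
and put $\Pi_2=T^{-1}\Pi'T$. Both $\Pi_1$ and $\Pi_2$ are contractive projections of $E$.

Write $[z]$ for the function $\operatorname{Re}(\varsigma z_l(\zeta))$, where $z(\zeta)\in\mathbb C^2$. Then $\Pi_1[z]=[f_\tau(z)\xi_\tau]$ and $\Pi_2[z]=[g(z)\eta]$, where
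$$\eta=(e^{-\tau/p-i\vartheta},e^{\tau/p+i\vartheta}),\qquad g=\frac{(e^{-\tau/p'+i\vartheta},e^{\tau/p'-i\vartheta})}{2\cosh\tau}.$$
Direct calculation gives $g(\xi_\tau)=f_\tau(\eta)=\Gamma(\tau,\vartheta)=1-s(\zeta)$.

The vector $v=(e^{-\tau/p'},-e^{\tau/p'})/(2\cosh\tau)$ lies in $\ker f_\tau$. By (2.5),
$$|g(v)|=\frac{|\sinh(2\tau/p'-i\vartheta)|}{2\cosh^2\tau}\ge c\sqrt t .$$
Put
$$x^*=c_1S\sqrt t\,[\xi_\tau],\qquad u^*=x^*-c_1S\sqrt t\,\Big[\frac{g(\xi_\tau)}{g(v)}\,v\Big].$$
Then $u^*\in\ker\Pi_2$ and $u^*-x^*\in\ker\Pi_1$. For small $c_1>0$, both $x^*$ and $u^*$ are bounded by $S$.

Let $G_jx=\ker\Pi_j$ for $x\in Ran\,\Pi_j$, and $G_jx=\emptyset$ otherwise. All resolvents of $G_j$ equal $\Pi_j$, so $G_j$ is $m$-accretive. Set
$$Px=x+G_1(x-x^*),\qquad Qx=G_2(x-x^*).$$
Then $(P,Q)\in\mathcal A(\infty,S)$, with solution pair $(x^*,u^*)$, and
$$Res^P_\lambda x=x^*+\Pi_1\Big(\frac x{1+\lambda}-x^*\Big),\qquad Res^Q_\lambda x=x^*+\Pi_2(x-x^*).$$

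*Step 4: the error.* By induction, the output $x$ of a span method is a linear combination of vectors $x^*-Wx^*$, where $W$ is a product of at most $n$ factors $\Pi_1,\Pi_2$. Hence $x^*-x$ is an affine combination of such vectors $Wx^*$, with the empty product allowed.

Each $\Pi_1W[\xi_\tau]$ equals $[\Gamma^{2j}\xi_\tau]$ for some $j$ with $2j\le n+1$. Therefore
$$\Pi_1(x^*-x)=c_1S\sqrt t\,\big[q(1-s(\zeta))\,\xi_\tau\big]$$
for a polynomial $q$ as in Step 2. By (2.6),
$$\|x-x^*\|\ge\|\Pi_1(x^*-x)\|\ge cS\sqrt t\ge cSn^{-(1+\beta)/2}.$$
Since $(1+\beta)/2=1-\theta/\pi$, the proof is complete. □

**Corollary 2.1.** *Let $E=L^p[0,1]$ with $5\le p<\infty$. There is $\delta=\delta(p)>0$ such that every span method has worst-case error at least $cSn^{-(1-1/p)+\delta}$ on $\mathcal A(\infty,S)$. On the same class, the algorithm of Theorem 2.1 has error at most $CSn^{-(1-1/p)}$.*

*Proof.* We have $\sin(\pi/p)\le\sin(\pi/5)<3/5\le1-2/p$. So one may take $\theta>\pi/p$ in Theorem 2.3. □

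**Remark 2.2.** The operators in Theorem 2.2 are quasi-accretive but are not claimed to be accretive. That theorem does not exclude an exponent larger than $\gamma$ on $\mathcal A(r,S)$. It shows that such an improvement would have to use more than the inequalities (1.3).

We close with an application in which the bound on the multiplier is automatic.

**Corollary 2.2.** *Let $2<p<\infty$, and let $A$ and $Q$ be $m$-accretive on $E$. Suppose that $\|w\|_\infty\le1$ for every $w\in Ran(Q)$. Let $b\in E$, and suppose that $x^*$ solves $b\in x^*+Ax^*+Qx^*$. Then $n+1$ evaluations of the resolvents of $A$ and $Q$ yield a point $x$ with*
$$\|x-x^*\|\le Cn^{-(p-1)/p},$$
*where $C$ depends only on $p$, and not on $A$, $Q$ or $b$.*

*Proof.* Choose $w\in Qx^*$ with $x^*=Res^A_1(b-w)$, and compute $x^0=Res^A_1b$. Then $\|x^*-x^0\|\le\|w\|\le1$.

Put $P=A+Id-b$. Then
$$Res^P_\lambda s=Res^A_{\lambda/(1+\lambda)}\Big(\frac{s+\lambda b}{1+\lambda}\Big),$$
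so each resolvent of $P$ costs one evaluation for $A$. After moving the origin to $x^0$, the pair $(P,Q)$ belongs to $\mathcal A(\infty,1)$, with multiplier $-w$. Apply Theorem 2.1. □

For example, $Q$ may be the pointwise sign graph, whose resolvent is soft thresholding. Corollary 2.2 then covers the $L^1$-penalized resolvent equation for an arbitrary $m$-accretive operator $A$ on $L^p$.
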